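# $1/f$ noise in overloaded last-in first-out queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a single queue with constant rates can produce $1/f$ noise with exponent exactly one. Consider the M/G/1 queue with preemptive last-in first-out (LIFO) service and bounded workload. For every service law and every load above one, the power spectral density of the number of customers is asymptotic to an explicit multiple of $1/f$, over a number of decades proportional to the capacity. We then determine, up to constant factors, the spectrum of weighted class counts in every finite-buffer LIFO queue with finitely many classes and phases that satisfies a local irreducibility condition. For unequal weights, it is white, $1/f^{2}$ or $1/f^{3/2}$, or $1/f$, according to whether the infinite-buffer queue is positive recurrent, null recurrent or transient. Reversibility is not assumed. An integrated form of the $1/f$ law also holds for non-zero homomorphisms along a random walk reflected in a ball of a non-elementary hyperbolic group.

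## 1. Introduction

A signal has $1/f^\alpha$ noise when its power spectral density (PSD) follows this power law over many decades. Measured exponents are often close to $1$ [2]. A sum of Lorentzians has this exponent when each decade of relaxation rates carries the same power. The difficulty is to find dynamics that produce such a sum without having it built into their rates.

Vanderbruggen [1] looked for such dynamics in the most elementary queue. He argued that the number of customers of the M/M/1 queue in heavy traffic has a $1/f^{3/2}$ spectrum, and he raised the problem of relating $1/f$ noise to reflecting boundaries. The spectrum of that signal is in fact comparable to a single Lorentzian (Remark 1). We show that a single queue can nevertheless produce both $1/f^{3/2}$ noise and true $1/f$ noise. The latter requires LIFO service, overload and reflection at a finite capacity, but no tuning of the rates.

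The closest earlier models also use relaxation times that grow exponentially with a depth. This hierarchy is an input in McWhorter's trap model [3] and in ultrametric diffusion [4]; see [5] for reversible chains constructed to have a $1/f$ spectrum. It arises dynamically in particular sandpiles on narrow strips [6, 7].

On the queueing side, we use the known correspondence between LIFO queues and branching trees [8, 9], and the matrix product form of tree-structured chains [10]. Their recurrence is studied in [11]. Our critical exponent $3/2$ is the spectral counterpart of the $t^{1/4}$ displacement of the discrete snake [12]. To our knowledge, neither the $1/f$ law for queues nor the classification below was known.

We first give a variational criterion that estimates the PSD of a possibly non-reversible chain without diagonalizing it (Theorem 1). We then obtain the exact $1/f$ amplitude for the M/G/1 queue (Theorem 2) and classify the spectra of general LIFO queues (Theorem 3). Finally we show that the mechanism persists on hyperbolic groups (Theorem 4). The proofs are in the appendices.

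## 2. Definitions and notations

### 2.1. Power spectral density

For a stationary signal $X$ with autocovariance $\mathcal C_X$, we use the normalization of [1]:
$$S_X(\omega)=\int_0^\infty \mathcal C_X(\tau)\cos(\omega\tau)\,d\tau,\qquad \omega=2\pi f .$$
This is a non-negative quadratic form in the signal, so $\sqrt{S_X(\omega)}$ satisfies the triangle inequality.

Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They depend on the model, but never on its capacity or on $\omega$. We write $a\asymp b$ for $cb\le a\le Cb$.

### 2.2. Scalar product and norms

Consider a finite irreducible chain with transition matrices $e^{-\mathbf G\tau}$ and stationary law $\pi$. The signal $X$ is a real function $x$ of the state. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and norm of $L^2(\pi)$. Define
$$\|f\|_+^2=\langle f,\mathbf Gf\rangle=\frac12\sum_{s\ne s'}\pi(s)|\mathbf G_{ss'}|\,(f(s)-f(s'))^2,\qquad \|f\|_-=\sup_{\|g\|_+=1}\operatorname{Cov}(f,g).$$
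Both ignore additive constants. The *sector constant* is the least $\Lambda$ such that $\|\mathbf Gf\|_-\le\Lambda\|f\|_+$ for all $f$. It satisfies $\Lambda\ge1$, with equality for reversible chains.

## 3. A variational criterion for the power spectral density

Let $K_x(\omega)$ be the PSD of $x$ under the reversible generator $(\mathbf G+\mathbf G^*)/2$.

**Theorem 1.** *For every finite irreducible chain and every $\omega>0$,*
$$\Lambda^{-2}K_x(\omega)\le S_X(\omega)\le\Lambda^2K_x(\omega),$$
*and*
$$K_x(\omega)=\min_{x=y+z}\left(\|y\|_-^2+\omega^{-2}\|z\|_+^2\right)=\max_{f\text{ non-constant}}\frac{\operatorname{Cov}(x,f)^2}{\|f\|_+^2+\omega^2\|f\|_-^2}.\tag{1}$$

The sector condition is a standard tool at zero frequency [13]. Related variational principles are known for complex conductivities [14] and for spectra of Markov processes [15]. What we need is the two-sided comparison at every frequency.

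Since $K_x$ is a sum of Lorentzians, $K_x$ is non-increasing, $\omega^2K_x$ is non-decreasing, and
$$K_x(\omega)\le\min\left\{\|x\|_-^2,\ \frac{\|x\|_+^2}{\omega^2},\ \frac{\operatorname{Var}x}{2\omega}\right\}.\tag{2}$$
By these monotonicities, it suffices to estimate $K_x$ along frequencies whose consecutive ratios are bounded.

*Remark 1 (the M/M/1 queue).* By the spectral theorem, (1) and (2) also hold for a countable reversible chain with a spectral gap. Take $\lambda=1$, $\mu=1+\varepsilon$ with $0<\varepsilon\le1$, and let $x$ be the number of customers. Then $\|x\|_+^2=1$ and $\operatorname{Var}x\asymp\varepsilon^{-2}$. The gap is $(\sqrt\mu-1)^2\asymp\varepsilon^2$, so $\|x\|_-^2\le C\varepsilon^{-4}$. Using (2), and $f=x$ in (1), gives
$$S_X(\omega)\asymp(\omega^2+\varepsilon^4)^{-1}\qquad\text{uniformly in }\varepsilon\text{ and }\omega .$$
The exact autocovariance goes back to Morse [16]. The exponent $3/2$ in [1] comes from the Toeplitz approximation, which makes the ends absorbing and gives the signal a jump at the upper end. The result of [1] for the ring, where the jump is real, is unaffected.

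## 4. The M/G/1 queue in the overloaded regime

### 4.1. Pure $1/f$ noise

Customers arrive at Poisson rate $\lambda$, with independent service requirements distributed as $\xi>0$. The server works at unit speed on the most recent customer, and interrupted services are later resumed. The workload $W$ is bounded by $L$, as in the classical finite dam: the requirement of an arriving customer is reduced to $\min(\xi,L-W)$.

Put $\bar F(y)=\mathbb P(\xi>y)$, and suppose that $\rho=\lambda\mathbb E\xi\in(1,\infty]$. There is a unique $\eta>0$ for which
$$\kappa(y)=\lambda e^{-\eta y}\bar F(y),\qquad y>0,$$
is a probability density. Let $m$ and $\sigma^2$ be its mean and variance.

**Theorem 2.** *Let $X$ be the stationary number of customers in this queue, with $\rho>1$. If $\omega\to0$ and $L\to\infty$ with $\omega e^{\eta L}\to\infty$, then*
$$S_X(\omega)\sim\frac{\pi\sigma^2}{2\eta m^3}\,\frac1\omega .$$

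For exponential services of rate $\mu$, we have $\eta=\lambda-\mu$ and $\kappa(y)=\lambda e^{-\lambda y}$. The M/M/1 case therefore reads
$$S_X(\omega)\sim\frac\pi2\,\frac{\rho}{\rho-1}\,\frac1\omega .$$

### 4.2. Interpretation

The overload pushes the workload against $L$. A layer of customers at depth $h$ below $L$ is renewed only when the workload descends to it, which happens at a rate of order $e^{-\eta h}$. Each unit of depth contributes the same variance $\sigma^2/m^3$. The queue thus generates McWhorter's hierarchy by itself. Under first-in first-out service every customer leaves within a time $L$, and these slow layers do not exist.

## 5. General LIFO queues

### 5.1. Generator

The buffer content is a word $w=w_1\cdots w_l$ over a finite set of classes, the last letter being the most recent customer. Its length, or *level*, is $|w|\le N$. A state is a pair $(w,j)$, where the *phase* $j$ belongs to a finite set and describes the servers and the arrival process.

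When $0<|w|<N$ and the last letter is $a$, the transitions are:

- $(w,j)\to(wb,j')$ at rate $A_{ab}(j,j')$;
- $(w,j)\to(w,j')$ at rate $B_a(j,j')$;
- $(w,j)\to(w^-,j')$ at rate $D_a(j,j')$, where $w^-$ is $w$ without its last letter.

At levels $0$ and $N$ we allow arbitrary other rates of the same form, with no removal at level $0$ and no addition at level $N$. The empty word may have its own finite phase set. No rate depends on $N$. The case $N=\infty$ is the *infinite-buffer queue*.

The *cone* $\mathcal C(v)$ is the set of states whose word begins with $v$. We assume local irreducibility:

**(I)** There is $d\ge1$ such that, for all $N\le\infty$ and $|v|\le N-d$, any state of $\mathcal C(v)$ can be reached from any other without leaving $\mathcal C(v)$.

This covers the multiclass M/M/1/$N$ queue with preemptive LIFO service. It also covers non-preemptive LIFO queues with several servers, Markov-modulated Poisson arrivals and class-dependent phase-type services. Such chains are in general not reversible.

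### 5.2. Classification of the spectra

We observe $x(w)=\sum_{i\le|w|}\phi(w_i)$, where $\phi$ is a **non-constant** real function of the class. An example is the number of customers of one class in the buffer.

**Theorem 3.** *Assume (I). The following estimates hold uniformly for $N$ large and $0<\omega\le1$.*

1. *If the infinite-buffer queue is positive recurrent, then $S_X(\omega)\asymp1$.*

2. *If it is null recurrent, there is a positive probability vector $\nu$ on the classes, independent of $\phi$, such that, with $\bar\phi=\sum_a\nu_a\phi(a)$,*
$$S_X(\omega)\asymp\begin{cases}(\omega+N^{-2})^{-2}&\text{if }\bar\phi\ne0,\\(\omega+N^{-2})^{-3/2}&\text{if }\bar\phi=0.\end{cases}$$

3. *If it is transient, then*
$$S_X(\omega)\asymp(\omega+p_0)^{-1},$$
*where $p_0$ is the stationary probability that the buffer is empty, and $e^{-CN}\le p_0\le e^{-cN}$.*

Within this class, a $1/f$ band of unbounded width therefore occurs if and only if the infinite-buffer queue is transient.

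As an example, colour the customers of a preemptive LIFO M/M/1/$N$ queue red or blue by fair coin tosses, and observe the difference of the two counts. At low frequency this signal is white for $\rho<1$, has $1/f^{3/2}$ noise for $\rho=1$, and has $1/f$ noise for every $\rho>1$.

## 6. Continuous time random walk on a hyperbolic ball

The words of a LIFO queue form a tree, and the capacity is a reflecting sphere. The tree can be replaced by a more general negatively curved graph.

Let $\Gamma$ be a non-elementary Gromov hyperbolic group with a finite symmetric generating set, and let $\mathcal B_N$ be the ball of radius $N$ in its Cayley graph. Let $g_t$ be the stationary walk that crosses each edge of $\mathcal B_N$ at rate one.

**Theorem 4.** *Let $\phi:\Gamma\to\mathbb R$ be a non-zero homomorphism and $X_t=\phi(g_t)$. Uniformly for $N$ large and $\omega$ small,*
$$\int_\omega^\infty S_X(\omega')\,d\omega'\asymp\min\{\log(1/\omega),N\}.$$

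This is the integrated form of the $1/f$ law, and it excludes every other exponent. For $\Gamma=\mathbb Z$, the argument of Remark 1 gives $S_X(\omega)\asymp(\omega^2+N^{-4})^{-1}$ instead.

## 7. Conclusion

Reflection does not produce $1/f$ noise in the length of a stable M/M/1 queue. It does produce it when a drift presses the process against the boundary of a branching state space, as in an overloaded LIFO queue. The exponent is then $1$ whatever the rates, while the exponent $3/2$ appears at critical load.

Theorem 3 gives the spectrum only up to constant factors. We have not proved a pointwise version of Theorem 4.

## Appendix A. Proof of Theorem 1

We work with centered functions, on which $\mathbf G$ is invertible. In an orthonormal eigenbasis of $(\mathbf G+\mathbf G^*)/2$, with eigenvalues $\omega_k$,
$$\|f\|_\pm^2=\sum_k\omega_k^{\pm1}f_k^2,\qquad K_x(\omega)=\sum_k\frac{x_k^2}{\omega_k+\omega^2/\omega_k}.$$
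Minimizing in each coordinate gives the first formula in (1). The Cauchy–Schwarz inequality gives the second.

By [1, Propositions 3 and 4], $S_X(\omega)=\langle x,f\rangle$ with $f=(\mathbf G+\omega^2\mathbf G^{-1})^{-1}x$. Put $g=\mathbf G^{-1}f$. Then
$$x=\mathbf Gf+\omega^2g,\qquad S_X(\omega)=\|f\|_+^2+\omega^2\|g\|_+^2 .$$
Using this decomposition in the minimum gives
$$K_x\le\Lambda^2\|f\|_+^2+\omega^2\|g\|_+^2\le\Lambda^2S_X.$$
Since $\|f\|_-\le\Lambda\|g\|_+$, using $f$ in the maximum gives $K_x\ge S_X^2/(\Lambda^2S_X)$ when $x\neq0$. ∎

## Appendix B. Proof of Theorem 2

### B.1. Stationary law

The *base* of a customer is the workload found on arrival. A customer with base $y$ leaves when $W$ first returns to $y$. During its own service, $W$ runs once through $(y,\min(y+\xi,L))$ at unit speed. The customers that interrupt it therefore have bases forming a Poisson process of rate $\lambda$ on this interval.

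Let $p_0$ be the probability of an empty queue, so that busy periods start at rate $\lambda p_0$. By induction on $n$, the stationary density of the bases $0=y_1<\dots<y_n$ and the workload $y_{n+1}=w<L$ is
$$p_0\lambda^n\prod_{i=1}^n\bar F(y_{i+1}-y_i)=p_0e^{\eta w}\prod_{i=1}^n\kappa(y_{i+1}-y_i).\tag{3}$$
In particular $X$ has all moments. From any state, the queue is empty at time $L$ with probability at least $e^{-\lambda L}$. Hence, for fixed $L$, all the covariances below decay exponentially.

Let $u=\sum_{n\ge1}\kappa^{*n}$. As $\kappa$ is a density bounded by $\lambda e^{-\eta y}$, the renewal theorem with exponential remainder [17, Chs. V–VII] gives
$$u(y)=\frac1m+O(e^{-cy}),\qquad\int_0^\infty\Big(u(y)-\frac1m\Big)dy=\frac{\sigma^2-m^2}{2m^2}.$$
Since $\kappa$ is bounded below near $0$, we also have $u\asymp1$. By (3), $W$ has density $p_0e^{\eta w}u(w)$ on $(0,L)$. Thus $Z=L-W$ satisfies
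$$\mathbb P(Z\ge z)\le Ce^{-\eta z}.\tag{4}$$

Given $W=w>0$, the bases form a renewal bridge, and the positive ones have intensity $u(y)u(w-y)/u(w)$. Consequently
$$g(w):=\mathbb E[X\mid W=w]=1+\frac{(u*u)(w)}{u(w)}=\frac wm+\frac{\sigma^2}{m^2}+O(e^{-cw}).$$
We set $g(0)=0$.

A base at $y$ splits the bridge into two bridges. So, given $W=w$, the covariance of $X$ with the number of bases in $(0,y')$ is $\int_0^{y'}v(w,y)\,dy$, where
$$v(w,y)=\frac{u(y)u(w-y)}{u(w)}\,\big[g(y)+g(w-y)-g(w)\big].$$
The function $v$ is bounded, and it tends to $\sigma^2/m^3$ when $y$ and $w-y$ tend to infinity.

### B.2. Reduction to passage times

Write $X=g(W)+Y$. We first show that $g(W)$ is negligible.

Run two stationary workloads with independent initial values and the same input. They stay ordered, and they coincide once the lower one has reached $L$. If this has not happened by time $t$, then $\max(Z_0,Z_0')+t-I_t>0$, where $I_t$ is the work offered in $[0,t]$.

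We have $\mathbb Ee^{s(t-I_t)}=e^{t\psi(s)}$, where $\psi$ is strictly convex and vanishes at $0$ and $\eta$. Chernoff's bound at $s=\eta/2$, with (4), shows that the workloads differ at time $t$ with probability at most $Ce^{-ct}$. Moreover $|g(W)-L/m|\le C(1+Z)$ has a bounded fourth moment. Hölder's inequality gives $|\mathcal C_{g(W)}(t)|\le Ce^{-ct}$, and therefore
$$\sqrt{S_X}=\sqrt{S_Y}+O(1).\tag{5}$$

Now condition on $W_0$ and on the future input. Then $Y_0$ has mean zero, and $Y_t$ is a constant plus the number of positive initial bases below $\min_{[0,t]}W$. Let $T_h$ be the first time at which $Z=h$. We obtain
$$\mathcal C_Y(t)=\mathbb E\int_{Z_0}^Lv(L-Z_0,L-h)\,\mathbf 1_{\{T_h>t\}}\,dh,$$
and hence
$$\omega S_Y(\omega)=\mathbb E\int_{Z_0}^Lv(L-Z_0,L-h)\,\mathbb E_{Z_0}[\sin\omega T_h]\,dh.\tag{6}$$

### B.3. Passage times

Before $T_h$, the process $Z$ rises at unit speed and jumps to $(Z-\xi)^+$ at rate $\lambda$. This motion does not depend on $L$. We use its scale functions (see [18]):
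$$V(h)=1+\int_0^he^{\eta y}u(y)\,dy,\qquad\chi(h)=1+\sum_{n\ge1}(i\omega)^n\int_0^hV^{*n}(y)\,dy .$$
From $V=1+\lambda\bar F*V$ we get $\chi'-\lambda\bar F*\chi'=i\omega\chi$. The left side is the generator of $Z$ applied to $\chi$. The same generator maps $\int_0^hV$ to $1$. For $z\le h$, optional stopping gives
$$\mathbb E_ze^{-i\omega T_h}=\frac{\chi(z)}{\chi(h)},\qquad\mathbb E_zT_h\le\int_0^hV\sim\frac{e^{\eta h}}{m\eta^2}\quad(h\to\infty).$$
Since $V(h)\le Ce^{\eta h}$, the terms $n\ge2$ of $\chi(h)$ sum to $O\big(\omega e^{\eta h}(e^{C\omega h}-1)\big)$.

Define $h_\omega$ by $\omega e^{\eta h_\omega}=m\eta^2$, and write $h=h_\omega+s$. For fixed $s$ and bounded $z$, we have $\chi(z)\to1$ and $\chi(h)\to1+ie^{\eta s}$. Also $h_\omega\to\infty$ and $L-h_\omega\to\infty$. The integrand of (6) therefore tends to
$$\frac{\sigma^2}{m^3}\,\frac{e^{\eta s}}{1+e^{2\eta s}},\qquad\text{whose integral over }\mathbb R\text{ is }\frac{\pi\sigma^2}{2\eta m^3}.$$

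It remains to dominate the integrand. For $s\le0$ we use $|\mathbb E_z\sin\omega T_h|\le\omega\mathbb E_zT_h\le Ce^{\eta s}$.

For $s>0$, put $\varphi(z,h)=|\mathbb E_ze^{-i\omega T_h}|$. As $Z$ has no upward jumps,
$$\varphi(z,h')=\varphi(z,h)\varphi(h,h')\qquad(z\le h\le h').$$
Fix $r$ with $e^{-\eta r}=1/8$. For small $\omega$, the limit above gives $\varphi(0,h)\le1/4$ at $h=h_\omega+r$, and hence for all larger $h$.

The martingale $e^{\eta(t-I_t)}$ shows that, from $h$, the process $Z$ reaches $h+r$ before $0$ with probability at most $1/8$. The Markov property at the hitting time of $0$ then gives $\varphi(h,h+r)\le1/8+1/4$ for all $h\ge h_\omega$. Consequently
$$\varphi(z,h_\omega+s)\le\min\{1,\,2^{1-(s-z)/r}\}.$$

The inner integral in (6) is thus at most $C(1+Z_0)$ in modulus, and it converges uniformly for bounded $Z_0$. By (4) we may take its expectation, and (5) concludes the proof. ∎

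## Appendix C. Proof of Theorem 3

Let $\pi(v)$ be the stationary probability of the word $v$, $M(v)$ that of the cone $\mathcal C(v)$, and $p_l$ that of level $l$. We write $\mathbb E_v$ for the stationary expectation given $\mathcal C(v)$, and $\mathbb E_{v,l}$ when we also condition on $|w|=l$.

A cone depends only on the last letter of $v$ and on the height $N-|v|$. A path in an infinite cone is available in all cones of large enough height. Hence (I) implies:

**(P)** Two states with equal or adjacent words are joined by a path of bounded length. If the shorter word $v$ has $|v|\le N-d$, the path can be taken in $\mathcal C(v)$.

It also implies that all the matrices $A_{ab}$ and $D_a$ are non-zero.

### C.1. Stationary law

**Lemma 5.** *We have $\pi(v,j)\asymp\pi(v)\asymp\pi(va)$. For $|v|=k\le l\le N$,*
$$\pi\big(\mathcal C(v)\cap\{|w|=l\}\big)\asymp\pi(v)\,p_l/p_k.\tag{7}$$
*With $\bar\phi_i=\mathbb E[\phi(w_i)\mid|w|=N]$, we have for $k<i\le l$*
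$$|\mathbb E_{v,l}\phi(w_i)-\bar\phi_i|\le C(\theta^{i-k}+\theta^{l-i}).\tag{8}$$

*Proof.* The first claim follows from (P) and the balance equations.

Let $w$ end in $a$, and put $h=N-|w|$. Let $H_a^{(h)}(j,j')$ be the mean time spent in $(w,j')$ before leaving $\mathcal C(w)$, starting from $(w,j)$. By (P), its row sums are $\asymp1$, and all its entries are $\asymp1$ when $h\ge d$.

Let $e_w(j)$ be the stationary rate of jumps from the word $w^-$ to the state $(w,j)$. Decomposing the trajectory into visits to $\mathcal C(w)$ gives
$$\pi(w,\cdot)=e_wH_a^{(h)},\qquad e_{wb}=e_wH_a^{(h)}A_{ab}.\tag{9}$$

Call $(b,j)$ a *type* if column $j$ of some $A_{ab}$ is non-zero. Define matrices indexed by types:
$$R_h\big((a,j),(b,j')\big)=\big(H_a^{(h)}A_{ab}\big)(j,j').$$
For $h>d$, all entries of $R_hR_{h-1}$ are $\asymp1$, because every $A_{ab}$ is non-zero.

By the first claim we may suppose that $k\ge2$ and that $l-k$ is large. By (9), the left side of (7) is comparable to $e_vR_{N-k}\cdots R_{N-l+1}\mathbf 1$. The column vector multiplying $e_v$ has mutually comparable entries. The ratio of the left side to $\pi(v)$ is therefore of the same order for all $v$ of length $k$. Averaging over $v$ identifies this order as $p_l/p_k$.

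For (8), we may suppose that $i-k$ and $l-i$ are large. The conditional probability that $w_i=a$ is proportional to $\sum_j\alpha(a,j)\beta(a,j)$, where
$$\alpha=e_vR_{N-k}\cdots R_{N-i+1},\qquad\beta=R_{N-i}\cdots R_{N-l+1}t_l,$$
and $t_l$ lists the row sums of the $H_a^{(N-l)}$. By Birkhoff's theorem [19, Ch. 3], matrices with entries $\asymp1$ contract Hilbert's projective metric by a uniform factor. Up to normalization, changing $v$ thus changes $\alpha$ by a factor $1+O(\theta^{i-k})$. Replacing $l$ by $N$ changes $\beta$ by a factor $1+O(\theta^{l-i})$. ∎

**Lemma 6.** *(a) In the transient case, $p_k\le C\theta^{l-k}p_l$ for $k\le l\le N$.*

*(b) In the recurrent case, $p_l\asymp\varrho^{l-k}p_k$, with $\varrho<1$ for positive recurrence and $\varrho=1$ for null recurrence. Moreover (8) holds with $\bar\phi_i$ replaced by $\bar\phi=\sum_a\nu_a\phi(a)$, for a fixed positive probability vector $\nu$.*

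*Proof.* (a) By transience, there is a state of the infinite-buffer queue from which the last letter is never removed with positive probability. By (I), this probability is at least some $\delta>0$ from every state with a non-empty word. So from any level $l\ge1$, the finite queue reaches level $N$ before level $l-1$ with probability at least $\delta$.

For $k<l$, the stationary rate of crossings from level $k$ to level $l$ is then at least $cp_k$. The rate of crossings from $l$ to $k$ is at most $Cp_l(1-\delta)^{l-k-1}$. These two rates are equal.

(b) Let $E_a^{(h)}$ be the stochastic matrix giving the phase on leaving a cone of height $h$. For $h\ge1$,
$$E_a^{(h)}=H_a^{(h)}D_a,\qquad H_a^{(h)}=\Big(\Delta_a-B_a-\sum_bA_{ab}E_b^{(h-1)}\Big)^{-1},\tag{10}$$
where $\Delta_a$ is the diagonal matrix of total jump rates. By recurrence, the probability of climbing $h$ levels before leaving a cone tends to zero. Thus $E_a^{(h)}$, $H_a^{(h)}$ and $R_h$ converge to their infinite-buffer versions $E_a$, $H_a$ and $R$, and $E_a$ is stochastic. Let $\varrho$ be the Perron eigenvalue of $R$.

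We first show that $\varrho\le1$. Let $q_h>0$ be the vector of the climbing probabilities just mentioned. Then $q_{h+1}=\hat R_hq_h$, where $\hat R_h$ counts only the additions made before $h+1$ levels have been climbed. Since $\hat R_h\uparrow R$ and $q_h\le1$, we must have $\varrho\le1$.

The invariant measure of the infinite-buffer queue also satisfies (9), so its level masses are of order $\varrho^l$. Positive recurrence is therefore equivalent to $\varrho<1$.

Next, (10) gives
$$E_a^{(h)}-E_a=\sum_bH_a^{(h)}A_{ab}\big(E_b^{(h-1)}-E_b\big)E_a .$$
The rows of these differences sum to zero. Each $E_a=H_aD_a$ has a positive column, so it contracts such rows in $\ell^1$ by a factor $\theta<1$. The vector $\delta_h$ of their $\ell^1$ norms satisfies $\delta_h\le\theta R_h\delta_{h-1}$. It decays exponentially, because $R_h\to R$ and $\theta\varrho<1$.

By (10), $R_h=R\,(1+O(\theta^h))$ entrywise. Then (9) gives $p_l\asymp\varrho^{l-k}p_k$. Moreover the vectors $\alpha,\beta$ of Lemma 5 are projectively within $O(\theta^{i-k}+\theta^{l-i})$ of the left and right Perron vectors $\alpha_\infty,\beta_\infty$ of $R$. Take $\nu_a$ proportional to $\sum_j\alpha_\infty(a,j)\beta_\infty(a,j)$. ∎

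### C.2. Norms and sector constant

For a function $f$ of the word, put
$$\nabla f(v)=f(v)-f(v^-),\qquad J_f(v)=M(v)\,(\mathbb E_vf-\mathbb Ef).$$

**Lemma 7.** *The sector constant is bounded uniformly in $N$. For functions of the word,*
$$\|f\|_+^2\le C\sum_{v\ne\emptyset}\pi(v)\,\nabla f(v)^2,\qquad\|f\|_-^2\le C\sum_{v\ne\emptyset}\frac{J_f(v)^2}{\pi(v)}.\tag{11}$$

*Proof.* The first inequality holds because the rates are bounded.

Fix a reference phase for each word. For a function $g$ of the state, let $\bar g(w)$ be its value at that phase. Each transition is used by a bounded number of the paths in (P). Lemma 5 and the Cauchy–Schwarz inequality along these paths give
$$\|g-\bar g\|^2+\sum_{v\ne\emptyset}\pi(v)\,\nabla\bar g(v)^2\le C\|g\|_+^2.\tag{12}$$

For a centered function $f$ of the word,
$$\langle f,g\rangle=\langle f,g-\bar g\rangle+\sum_{v\ne\emptyset}J_f(v)\nabla\bar g(v).$$
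The identity $\pi(v)f(v)=J_f(v)-\sum_aJ_f(va)$ gives $\|f\|^2\le C\sum J_f^2/\pi$. With (12), this proves the second inequality.

Finally, for arbitrary $f$ and $g$,
$$\langle g,\mathbf Gf\rangle=\langle g-\bar g,\mathbf Gf\rangle+\langle\mathbf G^*\bar g,f-\bar f\rangle+\langle\bar g,\mathbf G\bar f\rangle .$$
Bounded total rates give $\|\mathbf Gf\|\le C\|f\|_+$, and likewise for $\mathbf G^*$. The stationary flows from $v^-$ to $v$ and from $v$ to $v^-$ have a common value $c_v\le C\pi(v)$, since they are the only flows into and out of $\mathcal C(v)$. The last term therefore equals $\sum_vc_v\nabla\bar g(v)\nabla\bar f(v)$. By (12), each of the three terms is at most $C\|g\|_+\|f\|_+$. ∎

By Theorem 1, it now suffices to estimate $K_x$. Fix classes $a,b$ with $\phi(a)>\phi(b)$.

### C.3. Transient case

Lemmas 5 and 6 give $p_N\asymp1$, $p_{k+1}\asymp p_k$, the stated bounds on $p_0$, and
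$$M(v)\asymp\pi(v)/p_{|v|}.$$
They also show that $N-|w|$ has uniformly exponential tails under every $\mathbb E_v$. Put $\tilde x(w)=\sum_{i\le|w|}(\phi(w_i)-\bar\phi_i)$ and $\Phi=\sum_{i\le N}\bar\phi_i$. Summing (8) gives
$$\mathbb E_vx=\tilde x(v)+\Phi+O(1).\tag{13}$$

*Upper bound.* Take $\omega=p_k$, and let $v$ be the prefix of $w$ of length $\min(k,|w|)$. Write $x=x_1+x_2+x_3$, where
$$x_1=(x-\mathbb E_vx)\mathbf 1_{\{|w|\ge k\}},\qquad x_2=\tilde x(v).$$

The flux $J_{x_1}(u)$ vanishes for $|u|\le k$. By (13), it is $O((l-k)M(u))$ for $|u|=l>k$. Hence
$$\|x_1\|_-^2\le C\sum_{l>k}\frac{(l-k)^2}{p_l}\le\frac C{p_k}.$$
Next, $\|x_2\|_+^2\le C\sum_{l\le k}p_l\le Cp_k$. Finally (13) gives $|x_3-\Phi|\le C(1+N-|w|)$, so $\operatorname{Var}x_3\le C$.

Applying the three bounds in (2) to the three terms gives $K_x(p_k)\le C/p_k$. For $k=0$ we have $x_1=x-\mathbb Ex$, so $K_x\le C/p_0$ at all frequencies.

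*Lower bound.* By (13), there is a fixed $r$ such that $\mathbb E_{va^r}x-\mathbb E_{vb^r}x\ge1$ whenever $|v|\le N-r$. For $k\le N-r$, take
$$f=\sum_{|v|=k}\frac{\pi(v)}{p_k}\left(\frac{\mathbf 1_{\mathcal C(va^r)}}{M(va^r)}-\frac{\mathbf 1_{\mathcal C(vb^r)}}{M(vb^r)}\right).$$
This function is bounded and centered, and $\operatorname{Cov}(x,f)\ge1$.

Its gradient is supported on level $k+r$, so $\|f\|_+^2\le Cp_k$. Its flux $J_f(u)$ vanishes for $|u|\le k$ and is $O(M(u))$ otherwise, so $\|f\|_-^2\le C/p_k$. By (1), $K_x(p_k)\ge c/p_k$.

The frequencies $p_k$ run from $p_0$ to order $1$ with bounded consecutive ratios. This proves part 3.

### C.4. Null recurrent case

Here $p_l\asymp1/N$. By (7), each level of $\mathcal C(v)$ has mass $\asymp\pi(v)$, so $M(v)\le CN\pi(v)$.

Put $\Sigma_{i,i'}=\sum_{i<n\le i'}(\phi(w_n)-\bar\phi)$. For $|v|\le i\le i'\le l$, we claim that
$$\mathbb E_{v,l}\Sigma_{i,i'}=O(1),\qquad\mathbb E_{v,l}\Sigma_{i,i'}^2\le C(i'-i),\qquad\operatorname{Var}_{v,l}\Sigma_{i,i'}\ge c\Big\lfloor\frac{i'-i}r\Big\rfloor,\tag{14}$$
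where $r$ is a large fixed integer.

The first estimate follows by summing (8). For the second, expand the square and apply the first estimate conditionally on each prefix. For the third, reveal the letters in blocks of length $r$. Given the past, a block equals each of $a^r$ and $b^r$ with probability bounded below, by Lemma 5. By the first estimate, the two resulting conditional means differ by at least $1$ when $r$ is large. Summing the variances of these martingale increments proves (14).

*The case $\bar\phi\ne0$.* Let $f=|w|$. By (11), both $x$ and $f$ satisfy $\|\cdot\|_+^2\le C$ and $\|\cdot\|_-^2\le CN^4$. By (14),
$$\operatorname{Cov}(x,f)=\bar\phi\operatorname{Var}|w|+O(N),$$
which has modulus $\asymp N^2$. Then (1) and (2) give $K_x\asymp(\omega^2+N^{-4})^{-1}$.

*The case $\bar\phi=0$, upper bound.* By (14), $J_x(v)=M(v)(x(v)+O(1))$ and $\mathbb Ex^2\le CN$. Hence $K_x\le\|x\|_-^2\le CN^3$.

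Now let $\omega=\ell^{-2}$, with $\ell$ an integer in $[1,N/3]$. Let $w^{-n}$ be $w$ without its last $n$ letters, or the empty word if $n>|w|$. Put
$$z(w)=\frac1\ell\sum_{n=0}^{\ell-1}x(w^{-n}),\qquad\text{so that}\qquad\nabla z(w)=\frac{x(w)-x(w^{-\ell})}{\ell}.$$
By (14), $\|z\|_+^2\le C/\ell$ and $\operatorname{Var}(x-z)\le C\ell$. Then (2) gives $K_x(\ell^{-2})\le C\ell^3$.

*The case $\bar\phi=0$, lower bound.* Consider the blocks of levels $(k,k+3\ell]\subset(0,N]$, where $k$ is a multiple of $3\ell$. They cover at least half of the levels $1,\dots,N$. For $w$ in such a block, with prefix $v$ of length $k$, put
$$f(w)=\zeta(|w|)\,(y-c_v),\qquad y=\Sigma_{k,k+\ell},\qquad\zeta(l)=\Big(1-\frac{|l-k-2\ell|}{\ell}\Big)^+ .$$
We set $f=0$ where $\zeta=0$ and outside the blocks. The constant $c_v$ is chosen so that $f$ has mean zero on the part of $\mathcal C(v)$ in the block. By (14),
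$$c_v=O(1),\qquad\|f\|^2\le C\ell,\qquad\|f\|_+^2\le C/\ell .$$

Only the block containing $u$ contributes to $J_f(u)$. The part of $\mathcal C(u)$ in that block has mass at most $C\ell\pi(u)$, and each word has at most $3\ell$ prefixes in its own block. The Cauchy–Schwarz inequality and (11) give
$$\|f\|_-^2\le C\ell^2\|f\|^2\le C\ell^3.$$

To compute $\operatorname{Cov}(x,f)$, write $x=x(v)+y+\Sigma_{k+\ell,|w|}$. The first term contributes $0$. By (14), the third contributes $O(\|f\|)=O(\sqrt\ell)$. The second contributes $\mathbb E[\zeta\,(y-c_v)^2]\ge c\ell$ when $\ell\ge r$.

Thus (1) gives $K_x(\ell^{-2})\ge c\ell^3$ for all $\ell$ between a fixed constant and $N/3$. The monotonicities of $K_x$ and $\omega^2K_x$ complete part 2.

### C.5. Positive recurrent case

Here $p_l\asymp\varrho^l$ with $\varrho<1$. By (7), $M(v)\asymp\pi(v)$ and $|\mathbb E_vx|\le C(1+|v|)$. Hence (11) gives $K_x\le\|x\|_-^2\le C$.

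The function $f=\mathbf 1_{\{w=a\}}/\pi(a)-\mathbf 1_{\{w=b\}}/\pi(b)$ has bounded norms $\|f\|_\pm$, and $\operatorname{Cov}(x,f)=\phi(a)-\phi(b)$. By (1), $K_x(\omega)\ge c$ for $\omega\le1$. This proves part 1. ∎

## Appendix D. Proof of Theorem 4

Let $\mathcal S_n$ be the sphere of radius $n$ and $\mu_n$ its uniform law. We use two published results.

- (Coornaert [20].) There is $\beta>0$ such that $|\mathcal S_n|\asymp e^{\beta n}$.
- (Cantrell [21].) Under $\mu_n$, $\phi/\sqrt n$ converges to a centered non-degenerate Gaussian law. This is the central limit theorem for the abelianization map, of which $\phi$ is a non-zero linear function.

Put $t=1/\omega$. The chain is reversible, and the functions $\arctan s$, $1-e^{-s}$ and $s/(1+s)$ are comparable on $(0,\infty)$. An eigenfunction expansion therefore gives
$$\int_\omega^\infty S_X\asymp\mathbb E(X_t-X_0)^2\asymp\min_z\left(\|\phi-z\|^2+t\|z\|_+^2\right).\tag{15}$$

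### D.1. Moments

Choose a geodesic from the identity to each $g$. Let $g$ have law $\mu_n$, and fix at most four disjoint segments of its geodesic, with lengths $n_i$. Their values in $\Gamma$ have joint law at most $C\bigotimes_i\mu_{n_i}$. Indeed, $g$ is determined by these values and those of the complementary segments, and Coornaert's estimate bounds the number of choices.

Put $a_n=\max_{n'\le n}\|\phi\|_{L^4(\mu_{n'})}$. Cut a geodesic of length at most $jn$ into $j$ segments of length at most $n$. By tightness, there is $A=A(j)$ such that $\mu_{n'}(|\phi|>A\sqrt n)\le j^{-12}$ for all $n'\le n$.

Let $V_i$ be the value of $|\phi|\mathbf 1_{\{|\phi|>A\sqrt n\}}$ on the $i$-th segment, and expand $\mathbb E(\sum_iV_i)^4$. Each diagonal term is at most $Ca_n^4$. By the product bound and Hölder's inequality, each other term is at most $Cj^{-3}a_n^4$. Here $C$ does not depend on $j$. Hence
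$$a_{jn}\le jA\sqrt n+(2Cj)^{1/4}a_n .$$
Choosing $j$ with $(2Cj)^{1/4}\le\sqrt j/2$ and iterating gives $a_n\le C\sqrt n$.

### D.2. Upper bound

The moment estimate gives $\mathbb E(X_t-X_0)^2\le CN$. Let $k=\lceil C_1\log t\rceil$ with $C_1$ large, and suppose that $k<N$.

By stationarity, the walk visits $\mathcal B_{N-k/2}$ during $[0,t]$ with probability at most $Cte^{-\beta k/2}$. Its number of jumps is dominated by a Poisson variable of mean $Ct$. So, outside an event of probability $O(t^{-4})$, it avoids this ball and makes at most $t^2$ jumps. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$ to $\mathbb E(X_t-X_0)^2$.

In a $\delta$-hyperbolic graph, the Gromov products at the identity satisfy [22]
$$(h_0|h_n)\ge\min_i(h_i|h_{i+1})-\delta\lceil\log_2n\rceil .$$
Applied to the successive positions of the walk, this gives $(g_0|g_t)\ge N-k$ outside the exceptional event. The points at distance $N-k$ on the geodesics to $g_0$ and $g_t$ are then a bounded distance apart.

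Thus $|X_t-X_0|$ is at most a constant plus the values of $|\phi|$ on the two terminal segments. These have length at most $k$. By D.1, $\mathbb E(X_t-X_0)^2\le Ck$.

### D.3. Lower bound

Let $k\le N$ be large. Partition $\mathcal S_N$ according to the point at distance $N-k$ on the chosen geodesic. Draw $g$ from $\mu_N$, and draw $g'$ uniformly from the part containing $g$.

For a small $c_1>0$, Coornaert's estimate shows that the parts with at least $c_1|\mathcal S_k|$ elements carry half of the mass. In such a part, the terminal segment has law at most $\mu_k/c_1$. By the central limit theorem, $\phi$ has variance at least $ck$ there. Hence
$$\mathbb E(\phi(g)-\phi(g'))^2\ge ck.$$

The points $g$ and $g'$ are joined in $\mathcal B_N$ by a path of length at most $2k$. The degrees are bounded and $\mu_N\le C\pi$. Therefore $\mathbb E(z(g)-z(g'))^2\le e^{C_2k}\|z\|_+^2$ for every function $z$, and
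$$ck\le C\left(\|\phi-z\|^2+e^{C_2k}\|z\|_+^2\right).$$
Take $k=\min\{N,\lfloor C_2^{-1}\log t\rfloor\}$ and apply (15). ∎
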